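# Constant-distortion embedding of the Jensen–Shannon distance for unweighted graphs of equal size, and the limits of quadratic approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jensen–Shannon distance between graphs is a major application of quadratic approximations to the von Neumann graph entropy. We determine how far these approximations can be improved for unweighted simple graphs with the same $n$ vertices and the same number $m$ of edges. In the worst case over $m$, the best distortion obtainable from purities and largest eigenvalues has order $\sqrt n$. For Euclidean features of bounded degree in the entries of functions of the Laplacian, it has order $\sqrt{\log n}$. Our main result is an explicit Euclidean embedding whose distortion is bounded by an absolute constant. No such constant can be smaller than $1.04$. A random coordinate of the embedding can be computed in nearly linear time.

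## 1. Introduction

Networks often arrive in collections, such as the layers of a multiplex system or the snapshots of an evolving one. Clustering or searching a collection requires a distance between its members. De Domenico et al. [1] used the Jensen–Shannon distance to merge layers, and Chen et al. [2] used it to detect anomalies. Since exact spectra are expensive, Choi, He, Hu and Shi [3] proposed replacing the entropies in this distance by quadratic approximations. We ask how accurate such a replacement can be.

### 1.1. Von Neumann graph entropy

Let $G$ be a graph on $V=\{1,\dots,n\}$, $n\ge2$, with weight matrix $W_G$, degree matrix $D_G=\operatorname{diag}(d_i^G)$ and Laplacian $L_G=D_G-W_G$. Its density matrix is $\rho_G=L_G/\operatorname{tr}L_G$, and its entropy is $H(G)=-\operatorname{tr}\rho_G\ln\rho_G$.

Every approximation in [3] is a function of $n$, the purity $\operatorname{tr}\rho_G^2$ and the largest eigenvalue of $\rho_G$. Later approximations use stochastic quadrature [4] or the entropy of the degrees [5]. An additive guarantee on $H$, however, does not control the relative error of a small difference of entropies.

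### 1.2. Jensen–Shannon distance

Let $\mathcal G_{n,m}$ be the set of unweighted simple graphs on $V$ with $m\ge1$ edges. Write $\bar G$ for the graph with weights $(W_G+W_{G'})/2$. The Jensen–Shannon distance is
$$\operatorname{JSdist}(G,G')=\sqrt{H(\bar G)-\tfrac12H(G)-\tfrac12H(G')}.$$
We fix $m$ because the radicand can otherwise be negative. For a star and a perfect matching it equals $-\frac1{12}\ln n+O(1)$.

An estimate $\hat d$ has *distortion at most $C$* on $\mathcal G_{n,m}$ if, for some $c>0$, all pairs satisfy $c\operatorname{JSdist}\le\hat d\le Cc\operatorname{JSdist}$. The distortion of a map $\Xi$ into a Hilbert space is that of $\|\Xi(G)-\Xi(G')\|$.

The classical Jensen–Shannon distance embeds isometrically in Hilbert space [6] and has short sketches [7]. Briët and Harremoës [8] obtained an isometric embedding for pure quantum states. Virosztek [9] and Sra [10] proved that the quantum distance is a metric, while Zhang [11] showed that no isometric embedding exists for density matrices of order at least three. We know of no earlier distortion bound for graphs that is independent of $n$. We prove the following bounds, each in the worst case over $m$.

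| Approximation | Optimal distortion | Result |
|---|---|---|
| Purities and largest eigenvalues | $\Theta(\sqrt n)$ | Theorem 1 |
| Polynomial features of fixed degree | $\Theta(\sqrt{\log n})$ | Theorem 2 |
| Arbitrary Euclidean features | $\Theta(1)$, and above $1.04$ for $n\ge6$ | Theorems 4 and 5 |

## 2. Euclidean Approximations

The symbols $\lesssim$ and $\asymp$ hide absolute constants. Matrix inequalities refer to the semidefinite order unless they are called entrywise. For positive semidefinite $A,B$, put
$$J(A,B)=\tfrac12\operatorname{tr}A\ln A+\tfrac12\operatorname{tr}B\ln B-\operatorname{tr}\tfrac{A+B}2\ln\tfrac{A+B}2 .$$
This function is homogeneous of degree one, so $\operatorname{JSdist}^2=J(L_G,L_{G'})/(2m)$ on $\mathcal G_{n,m}$. We also use the Bogoliubov–Kubo–Mori form
$$g(A,Z)=\int_0^\infty\big\|(A+t)^{-1/2}Z(A+t)^{-1/2}\big\|_F^2\,dt .$$
It is decreasing in $A$, and $g(cA,Z)=g(A,Z)/c$. The first lemma is standard.

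**Lemma 1.** *For positive semidefinite matrices:*

1. *$J(A,B)\asymp g(\frac{A+B}2,A-B)$.*
2. *$J(\sum_kA_k,\sum_kB_k)\le\sum_kJ(A_k,B_k)$.*

*Proof.* (1) Let $A_s=\frac{1+s}2A+\frac{1-s}2B$. Differentiating $\operatorname{tr}A_s\ln A_s$ twice on the range of $A_0$ gives
$$J(A,B)=\tfrac18\int_{-1}^1(1-|s|)\,g(A_s,A-B)\,ds.$$
Now use $(1-|s|)A_0\le A_s\le2A_0$.

(2) Relative entropy is jointly convex [12], hence so is $J$. Combine this with homogeneity. ∎

From now on $G,G'$ are unweighted simple graphs on $V$. Their numbers of edges may differ unless $\mathcal G_{n,m}$ is mentioned. Write
$$M=L_{\bar G}=D-W,\qquad \Delta=L_G-L_{G'},\qquad J=J(L_G,L_{G'}),$$
$$d_i=D_{ii},\qquad \delta_i=d_i^G-d_i^{G'},\qquad f_i=(W_G-W_{G'})e_i .$$
Then $\Delta e_i=\delta_ie_i-f_i$. Let $E_\Delta$ be the set of edges lying in exactly one of the two graphs. Vertices with $d_i=0$ are omitted from all sums. We will repeatedly use
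$$d_i^G\le2d_i,\qquad\|f_i\|_1\le2d_i,\qquad|\delta_i|\le\delta_i^2,\qquad d_i^G\le d_i/2\ \Rightarrow\ |\delta_i|\ge d_i. \tag{1}$$
For $t>0$, let $R_t=(M+t)^{-1}$ and $K_t=tR_t$.

**Lemma 2.** *The matrix $K_t$ is symmetric and doubly stochastic. Moreover:*

1. *$K_t(j,k)\le(1+t\mathbf 1_{j=k})/(d_j+t)$.*
2. *If $\|f\|_\infty\le1$, then $\|K_tf\|^2\le f^TK_tf\le(t+\|f\|_1)\sum_{j\in\operatorname{supp}f}(d_j+t)^{-1}$.*

*Proof.* The Neumann series of $(D+t-W)^{-1}$ has nonnegative entries, and $M\mathbf1=0$. Part (1) follows from
$$(d_j+t)K_t(j,k)=t\mathbf1_{j=k}+\sum_lW_{jl}K_t(l,k) \tag{2}$$
and $W_{jl}\le1$. Part (2) follows from $0\le K_t\le I$ and part (1). ∎

Define
$$\kappa(x,y)=\int_0^\infty\frac{dt}{(x+t)(y+t)}\asymp\frac{1+|\ln(x/y)|}{\max(x,y)},$$
$$Q=\sum_i\frac{\delta_i^2}{d_i}+\sum_{ij\in E_\Delta}\kappa(d_i,d_j),\qquad
\Gamma=\sum_i\int_0^\infty\frac{(\Delta e_i)^TR_t\,\Delta e_i}{d_i+t}\,dt .$$
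Thus $Q\asymp g(D,\Delta)$, while $\Gamma$ is obtained from $g(M,\Delta)$ by replacing just one of its two resolvents with $(D+t)^{-1}$. For unweighted graphs, that replacement costs only a constant factor.

**Proposition 1.** *$Q\lesssim\Gamma\asymp J$.*

*Proof.* Since $M\le2D$, we have $(D+t)^{-1}\le2R_t$. Hence $Q\lesssim\Gamma\lesssim g(M,\Delta)\asymp J$.

To prove $J\lesssim\Gamma$, we use a dyadic splitting modelled on the paraproducts of harmonic analysis. For $k\in\mathbb Z$, let $P_k$ be the spectral projection of $M$ for $(2^k,2^{k+1}]$. Let $\chi_k$ be the coordinate projection onto $\{i:2^{k+1}\le d_i<2^{k+2}\}$. Put
$$\Pi=\sum_{r\ge0}\sum_kP_{k+r}\chi_k,\qquad S=I-\Pi .$$
From $M\le2D$ we get $\|P_{k+r}\chi_k\|^2\le8\cdot2^{-r}$, and therefore
$$\|R_t^{1/2}P_{k+r}\chi_k(D+t)^{1/2}\|^2\le32\cdot2^{-r}.$$
For fixed $r$, these blocks have orthogonal domains and orthogonal ranges. Summing over $r$ gives
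$$\|R_t^{1/2}\Pi(D+t)^{1/2}\|\lesssim1 . \tag{3}$$
As $\Delta-S\Delta S^T=\Pi\Delta+\Delta\Pi^T-\Pi\Delta\Pi^T$, it follows that
$$J\lesssim\Gamma+Q+g(M,S\Delta S^T). \tag{4}$$

We need two properties of $S$. First, letting $t\to0$ in (3) gives $\Pi D\Pi^T\lesssim M$, so $SMS^T\lesssim M$. Second, $Se_i$ is a spectral projection of $e_i$ onto eigenvalues at most $d_i/2$. Since $(d_i-M)e_i=We_i$ has squared norm at most $d_i$, we obtain
$$\|Se_i\|^2\le4/d_i. \tag{5}$$

Let $v_{ij}=S(e_i-e_j)$. Let $A$ be the sum of $v_{ij}v_{ij}^T$ over the edges only in $G$, and $B$ the same sum over the edges only in $G'$. Then $A-B=S\Delta S^T$ and $A+B\le2SMS^T\lesssim M$. By Lemma 1(1), $g(M,S\Delta S^T)\lesssim J(A,B)$.

Assign each edge of $E_\Delta$ to an endpoint with the smaller value of $d$, breaking ties arbitrarily. At each vertex, pair assigned edges of $G$ with assigned edges of $G'$ as far as possible. Apply Lemma 1(2) to this grouping.

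*Unpaired edges.* At most $|\delta_j|+c_j$ edges remain at $j$, where $c_j$ counts the edges of $E_\Delta$ at $j$ that are assigned to their other endpoint. By (5), each contributes $J(vv^T,0)=\frac{\ln2}2\|v\|^2\lesssim1/d_j$. The total is $\lesssim\sum_j(\delta_j^2+c_j)/d_j\lesssim Q$.

*Paired edges.* Consider a pair $ij,i'j$ with $d_j\le d_i\le d_{i'}$. Set $p=(v_{ij}+v_{i'j})/2$ and $q=(v_{ij}-v_{i'j})/2$. By (5), $\|p\|^2\lesssim1/d_j$ and $\|q\|^2\lesssim1/d_i$. The two rank-one matrices have mean $pp^T+qq^T$ and difference $2(pq^T+qp^T)$. By Lemma 1(1), their contribution is at most a constant times
$$\int_0^\infty\frac{\|p\|^2}{\|p\|^2+t}\cdot\frac{\|q\|^2}{\|q\|^2+t}\,dt\lesssim\int_0^\infty\frac{dt}{(1+d_jt)(1+d_it)}=\kappa(d_i,d_j).$$

Thus $J(A,B)\lesssim Q$, and (4) completes the proof. ∎

We now pass to finitely many scales. Let $n_*$ be the least power of two that is at least $n$. Throughout,
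$$b\in\{1,2,4,\dots,n_*\},\qquad\theta\in\{1,\tfrac12,\tfrac14,\dots,1/n_*\}.$$
Let $\psi$ equal $1$ on $[\frac12,1]$, vanish outside $(\frac14,2)$, and interpolate linearly in between. Put
$$\Psi=\psi(D/b),\qquad V_b=\{i:b/4<d_i<2b\},\qquad X_{b,t}=b^{-1/2}\Psi\Delta K_t .$$
Each vertex lies in at most three of the sets $V_b$.

**Proposition 2.** $\displaystyle\sum_{b,\theta}\|X_{b,\theta b}\|_F^2\lesssim J\lesssim Q+\sum_{b,\theta}\|X_{b,\theta^6b}\|_F^2 .$

*Proof.* Expand each $\Delta e_i$ in eigenvectors of $M$. Only positive eigenvalues $\mu$ occur, and each has weight $\kappa(d_i,\mu)$ in $\Gamma$. The first inequality follows from Proposition 1 and
$$\frac1b\sum_\theta\Big(\frac{\theta b}{\theta b+\mu}\Big)^2\le\frac2b\int_0^b\frac{dt}{t+\mu}\lesssim\kappa(d_i,\mu)\qquad(i\in V_b).$$

For the second, note that $\mu\ge1/(2n^2)$. Indeed, a unit eigenvector for $\mu$ changes by at least $n^{-1/2}$ along some path with fewer than $n$ edges, each of weight at least $\frac12$. Given $i$, choose $b$ with $b/2\le d_i\le b$. We claim that
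$$\kappa(d_i,\mu)\lesssim\int_{d_i}^\infty\frac{dt}{(d_i+t)(\mu+t)}+\frac1b\sum_\theta\Big(\frac{\theta^6b}{\theta^6b+\mu}\Big)^2. \tag{6}$$
If $\mu\ge b$, the omitted integral over $[0,d_i]$ is at most nine times the integral over $[d_i,2d_i]$. If $\mu<b$, it is at most $\frac2b\ln(1+b/\mu)$. In that case $b/\mu\le n_*^6$, so at least $1+\lfloor\frac16\log_2(b/\mu)\rfloor$ terms of the sum are at least $\frac14$. This proves (6).

For $t\ge d_i$, Lemma 2(2) gives
$$(\Delta e_i)^TR_t\Delta e_i\le\frac{2\delta_i^2}t+6\sum_{j:\,ij\in E_\Delta}\frac1{d_j+t}.$$
Hence the first term of (6) contributes $O(Q)$ to $\Gamma$. The second contributes at most a constant times $\sum_{b,\theta}\|X_{b,\theta^6b}\|_F^2$. ∎

We examine three approximations in order of increasing accuracy: (i) Taylor-$\mathbf T$; (ii) Degree Weighting-$\Xi_0$; (iii) Clipped Resolvent-$F$.

### 2.1. Taylor-$\mathbf T$

Up to a term depending only on $n$, the Taylor approximation of [3] is $-\frac n2\operatorname{tr}\rho_G^2$. It turns JSdist into $\sqrt{n/8}\,\|\rho_G-\rho_{G'}\|_F$. No other formula using the data of [3] has a better worst-case order.

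**Theorem 1.**

1. *The Taylor approximation has distortion $O(\sqrt n)$ on every $\mathcal G_{n,m}$.*
2. *For each $n\ge9$ there is an $m$ such that every function of the degrees, purities and largest eigenvalues of $G,G',\bar G$ has distortion $\Omega(\sqrt n)$ on $\mathcal G_{n,m}$.*

*Proof.* (1) Proposition 1 and Lemma 1(2) give
$$\|\Delta\|_F^2/n\lesssim Q\lesssim J\le\tfrac{\ln2}2|E_\Delta|\le\|\Delta\|_F^2.$$

(2) Build $G$ from three vertex-disjoint parts: a perfect matching on four vertices, a copy of $K_{n-5}$ with two disjoint edges removed, and one further vertex joined to all others. Obtain $G_1$ by changing the matching. Obtain $G_2$ from $G$ by moving the two missing edges to another disjoint pair on the same four vertices.

These three graphs, and the averages of $(G,G_1)$ and $(G,G_2)$, all have the same degrees. Each has largest Laplacian eigenvalue $n$, because its weights are at most one and one vertex is fully joined. Both averages have four edges of weight $\frac12$ and $m-2$ edges of weight one. So the two pairs supply identical data.

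For $(G,G_1)$ we have $J\gtrsim Q\gtrsim1$. For $(G,G_2)$, Lemma 1(2) lets us discard all edges outside the large part. The positive eigenvalues of the remaining average Laplacian are at least $n-7$, and $\|\Delta\|_F^2=8$. Lemma 1(1) then gives $J\lesssim1/n$. ∎

### 2.2. Degree Weighting-$\Xi_0$

The Taylor approximation gives the same weight to edge switches in dense and sparse regions. To correct this, let $\Xi_0(G)$ have a coordinate $\sqrt{d_i^G}$ for each vertex. For each pair $i<j$, give it the coordinate $\sqrt{\kappa(d_i^G,d_j^G)}$ if $ij$ is an edge, and zero otherwise.

**Lemma 3.** *$\|\Xi_0(G)-\Xi_0(G')\|^2\asymp Q$.*

*Proof.* The vertex coordinates contribute $\asymp Q_0:=\sum_i\delta_i^2/d_i$.

For an edge $ij$ of $G$, put $r=\max(|\delta_i|/d_i,|\delta_j|/d_j)$. Both $\kappa(d_i^G,d_j^G)$ and $\kappa(d_i,d_j)$ are at most $2$. When $r\le1$, their ratio is $1+O(r)$ by monotonicity and homogeneity of $\kappa$. Hence their square roots always differ by $O(r)$.

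By (1), replacing the first by the second on every edge moves $\Xi_0(G)$ by squared distance $O(Q_0)$. The same holds for $G'$. After both replacements, the pair coordinates contribute exactly $Q-Q_0$. The triangle inequality gives both bounds. ∎

Call a map into Hilbert space a *polynomial feature map of degree $p$* if its coordinates are polynomials of degree at most $p$ in the entries of matrices $f(L_G)$. Any number of arbitrary functions $f$ may be used, and the coefficients may depend on the degrees and the spectrum of $G$. Degree one already includes $\Xi_0$, $\sqrt{\rho_G}$, heat kernels and all powers of $\rho_G$.

**Theorem 2.**

1. *The map $\Xi_0$ has distortion $O(\sqrt{\log n})$ on every $\mathcal G_{n,m}$.*
2. *Let $k=\lfloor n/2\rfloor\ge2$ and $m=k(k-1)$. Every polynomial feature map of degree $p\ge1$ has distortion at least $\sqrt{(\log_2k)/(4p)}$ on $\mathcal G_{n,m}$.*

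*Proof.* (1) Let $i\in V_b$ and $t\le b$. Split $f_i$ according to whether $d_j\le d_i$. Use $\|K_t\|\le1$ on the part with $d_j\le d_i$, and Lemma 2(2) on the rest. This gives
$$\frac1b\|K_t\Delta e_i\|^2\lesssim\frac{\delta_i^2}{d_i}+\sum_{j:\,ij\in E_\Delta}\frac1{\max(d_i,d_j)}.$$
So each $\theta$ contributes $O(Q)$ in Proposition 2, and $Q\lesssim J\lesssim Q\log n$.

(2) We use a cube argument in the style of Enflo [13]. For $x\in\{\pm1\}^k$, let $G_x$ consist of two cliques, on the positive and the negative coordinates of $v_x=(x,-x)/\sqrt{2k}$. If $n$ is odd, leave one fixed vertex isolated. On the $2k$ vertices,
$$L_{G_x}=k\big(I-\tfrac1{2k}\mathbf1\mathbf1^T-v_xv_x^T\big).$$
Diagonalizing the mean of two such matrices gives
$$J(L_{G_x},L_{G_{x'}})=k\,h_2\Big(\frac{1-|v_x^Tv_{x'}|}2\Big),$$
where $h_2$ is the binary entropy in nats. This is always at most $k\ln2$. It is at least $\ln k$ when $x'=x^{(l)}$ is obtained by flipping coordinate $l$.

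All $G_x$ share their degrees and spectrum, and $f(L_{G_x})$ is affine in $L_{G_x}$. Thus a polynomial feature map $\Xi$ has degree at most $2p$ in $x$. For independent uniform $x,x'$, its Walsh expansion gives
$$\sum_{l=1}^k\mathbb E\|\Xi(x)-\Xi(x^{(l)})\|^2=4\sum_{U}|U|\,\|\widehat\Xi(U)\|^2\le4p\,\mathbb E\|\Xi(x)-\Xi(x')\|^2 .$$
Distortion $C$ therefore forces $k\ln k\le4pC^2k\ln2$. ∎

### 2.3. Clipped Resolvent-$F$

In the last example, exchanging one pair of vertices costs about $\ln k$, while exchanging $k/2$ pairs costs only about $k$. We recover this logarithm by counting a change once at each scale, and clipping it at the scales where it is large.

For each $(b,\theta)$ put
$$\tau=\theta b,\qquad h=b/\theta,\qquad\beta=\theta^3 .$$
Let $\phi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Define
$$\Psi_G=\psi(D_G/b),\qquad\Phi_G=\phi(D_G/h),\qquad\widetilde L_G=\min(D_G,2h)-\Phi_GW_G\Phi_G,$$
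$$\widetilde K_G=\tau(\widetilde L_G+\tau)^{-1},\qquad F_G=F_G^{b,\theta}=b^{-1/2}\,\Psi_GW_G\Phi_G\widetilde K_G .$$
Since $\widetilde L_G\mathbf1\ge0$ entrywise, the Neumann series shows that the symmetric matrix $\widetilde K_G$ has nonnegative entries and row sums at most one. The same definitions apply to $\bar G$, and we write $\Phi=\Phi_{\bar G}$.

Matrices will be measured column by column:
$$\eta_\beta(r)=\min(r^2,\beta r),\qquad\mathcal C_\beta(Z)=\sum_y\eta_\beta(\|Ze_y\|).$$

**Lemma 4.** *The function $\mathcal C_\beta$ has these properties.*

1. *$\mathcal C_\beta(Z)\le\|Z\|_F^2$ and $\mathcal C_\beta(Y+Z)\le4\mathcal C_\beta(Y)+4\mathcal C_\beta(Z)$.*
2. *If $Z$ has rows $z_i$, then $\mathcal C_\beta(Z)\le\sum_i\min(\|z_i\|^2,\beta\|z_i\|_1)$.*
3. *If $P$ is doubly stochastic, then $\mathcal C_\beta(ZP)\le2\mathcal C_\beta(Z)$.*

*Proof.* Part (1) follows from $\eta_\beta(r)\le r^2$ and $\eta_\beta(2r)\le4\eta_\beta(r)$. For (2), the concave function $u\mapsto\eta_\beta(\sqrt u)$ is subadditive, so $\mathcal C_\beta(Z)\le\sum_{i,y}\eta_\beta(|Z_{iy}|)$. For (3), consider Huber's function, equal to $r^2$ for $r\le\beta$ and to $2\beta r-\beta^2$ afterwards. It is convex and increasing, and lies between $\eta_\beta$ and $2\eta_\beta$. Apply Jensen's inequality to each column. ∎

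The matrix $X_{b,\tau}$ depends on both graphs. The next lemma shows that, after clipping, it is close to a difference of two matrices that each depend on one graph.

**Lemma 5.** $\displaystyle\sum_{b,\theta}\mathcal C_\beta(F_G-F_{G'}+X_{b,\tau})\lesssim Q .$

*Proof.* Since $W_G-W_{G'}=\operatorname{diag}(\delta)-\Delta$, the matrix in question equals $Z_1^G-Z_1^{G'}+Z_2^G-Z_2^{G'}+Z_3+Z_4$, where
$$\sqrt b\,Z_1^G=(\Psi_G-\Psi)W_G\Phi_G\widetilde K_G,\qquad\sqrt b\,Z_2^G=\Psi W_G(\Phi_G\widetilde K_G-\Phi\widetilde K_{\bar G}),$$
$$\sqrt b\,Z_3=\Psi(W_G-W_{G'})(\Phi\widetilde K_{\bar G}-K_\tau),\qquad\sqrt b\,Z_4=\Psi\operatorname{diag}(\delta)K_\tau .$$
By symmetry and Lemma 4(1), it suffices to bound these four terms separately.

**The term $Z_1^G$.** Let $\alpha_i=|(\Psi_G-\Psi)_{ii}|\le\min(1,2|\delta_i|/b)$. It is nonzero for at most six values of $b$, and for these $d_i^G<4b$. Row $i$ of $W_G\Phi_G\widetilde K_G$ has entries in $[0,1]$ with sum at most $d_i^G$. So in Lemma 4(2), row $i$ of $Z_1^G$ contributes at most
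$$4\min(\alpha_i^2,\beta\sqrt b\,\alpha_i)\le4\beta^{1/2}b^{1/4}\alpha_i^{3/2}\lesssim\beta^{1/2}\delta_i^2/d_i .$$
For $d_i\le4b$, the last step uses $|\delta_i|^{3/2}b^{-5/4}\le\delta_i^2/b$. For $d_i>4b$, a nonzero $\alpha_i$ forces $d_i^G<d_i/2$, so $\delta_i^2/d_i\ge d_i\ge b^{1/4}$ by (1). Since $\sum_\theta\beta^{1/2}\lesssim1$, the total is $O(Q)$.

**The term $Z_2^G$.** Let $|\cdot|_1$ denote the sum of the absolute values of all entries. Put
$$Y=\Phi_G\widetilde K_G-\Phi\widetilde K_{\bar G},\qquad a_j=\min(d_j^G,d_j),\qquad U=\{j:a_j<2h\}.$$
The rows of $Y$ outside $U$ vanish, and $\|W_Ge_j\|^2<4h$ for $j\in U$. Hence
$$\mathcal C_\beta(Z_2^G)\le2\beta\theta^{-1/2}|Y|_1.$$
Multiplication by $\widetilde K_G$ or $\widetilde K_{\bar G}$ does not increase $|\cdot|_1$. The resolvent identity therefore gives
$$|Y|_1\le|\Phi_G-\Phi|_1+\tau^{-1}|\widetilde L_G-\widetilde L_{\bar G}|_1 .$$
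Both differences are supported on $U\times U$, and $|(\Phi_G-\Phi)_{jj}|\le|\delta_j|/h$.

A vertex of $U$ meets fewer than $2h$ edges common to $G$ and $G'$. So the diagonal and the common edges contribute $O(\sum_{j\in U}|\delta_j|)$ to $|\widetilde L_G-\widetilde L_{\bar G}|_1$. Each edge of $E_\Delta$ inside $U$ contributes at most $2$. If $j\in U$ has $d_j\ge4h$, then by (1) it meets at most $2d_j\le2|\delta_j|$ such edges. Using $\tau\le h$ and $\beta\theta^{-1/2}/\tau=\theta^{1/2}/h$, we obtain
$$\mathcal C_\beta(Z_2^G)\lesssim\frac{\theta^{1/2}}h\Big(\sum_{j:\,a_j<2h}|\delta_j|+\#\{jk\in E_\Delta:d_j,d_k<4h\}\Big).$$
For fixed $\theta$, the values of $h$ are distinct powers of two, all at least one. The sum over $b$ is thus at most a constant times
$$\theta^{1/2}\Big(\sum_j\frac{|\delta_j|}{\max(1,a_j)}+\sum_{jk\in E_\Delta}\frac1{\max(d_j,d_k)}\Big).$$
By (1), $|\delta_j|/\max(1,a_j)\le2\delta_j^2/d_j$, whether or not $a_j\ge d_j/2$. So this expression is $O(\theta^{1/2}Q)$, and its sum over $\theta$ is $O(Q)$.

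**The term $Z_3$.** Let $B=K_\tau-\widetilde K_{\bar G}\Phi$. Comparing Neumann series on $\{j:d_j<2h\}$ shows that $0\le B\le K_\tau$ entrywise.

We claim that $z=Be_j$ satisfies $\|z\|_\infty\le1/h$ whenever $d_j\le h$. If $d_l>h$, then $z_l\le K_\tau(l,j)\le1/h$ by Lemma 2(1). If $d_l\le h$, subtracting from (2) its analogue for $\widetilde K_{\bar G}$ gives
$$(d_l+\tau)z_l\le d_l\max(\|z\|_\infty,1/h).$$
So $z$ cannot attain a maximum larger than $1/h$, which proves the claim.

For $i\in V_b$, split $f_i=f'+f''$ into its parts on $\{d_j\le h\}$ and $\{d_j>h\}$. The claim and Lemma 2(2) give, respectively,
$$\|Bf'\|^2\le\|Bf'\|_1\|Bf'\|_\infty\le\frac{4b}h\|f'\|_1,\qquad
\|Bf''\|^2\le\big\|K_\tau|f''|\big\|^2\le5b\sum_{j\in\operatorname{supp}f''}\frac1{d_j}.$$
Thus row $i$ of $Z_3$ has squared norm $\lesssim\sum_{j:\,ij\in E_\Delta}1/\max(d_j,h)$. As $h$ runs through $b,2b,4b,\dots$, the terms belonging to $j$ sum to $O(\kappa(b,d_j))=O(\kappa(d_i,d_j))$. The total is $O(Q)$.

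**The term $Z_4$.** For $i\in V_b$ we have $\|K_\tau e_i\|_1=1$ and $\|K_\tau e_i\|^2\le K_\tau(i,i)\le4(\theta+1/b)$. In Lemma 4(2), row $i$ contributes at most a constant times
$$\frac{\theta\delta_i^2}b+\min\Big(\frac{\delta_i^2}{b^2},\frac{\beta|\delta_i|}{\sqrt b}\Big)\le(\theta+\beta^{1/2})\frac{\delta_i^2}b .$$
These contributions also sum to $O(Q)$. ∎

It remains to show that clipping does not discard too much.

**Lemma 6.** $\displaystyle\sum_{b,\theta}\|X_{b,\theta^6b}\|_F^2\lesssim Q+\sum_{b,\theta}\mathcal C_\beta(X_{b,\tau}).$

*Proof.* Let $t=\theta^6b=\beta^2b$. Fix a column $y$ and set $x=K_te_y$, so that $Mx=t(e_y-x)$. Split $x=x'+x''$, where $x'=\min(x,4/b)$ entrywise.

Truncation is increasing and $1$-Lipschitz, so
$$x'^TMx'\le x'^TMx\le tx'_y\le4\beta^2 .$$
Cauchy–Schwarz in each row of $\Delta$ gives $b^{-1}\|\Psi\Delta x'\|^2\lesssim x'^TMx'\lesssim\beta^2$.

Suppose first that $y\notin V_b$. By Lemma 2(1), the set $\Sigma=\{j:x_j>4/b\}$ is disjoint from $V_b$. For $i\in V_b$ we then have $|(\Delta x'')_i|\le2(Wx'')_i\le2$. Moreover,
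$$\sum_{i\in V_b}(Wx'')_i\le\sum_{j\in\Sigma,\ i\notin\Sigma}W_{ij}(x_j-x_i)=\mathbf1_\Sigma^TMx\le t .$$
Hence $b^{-1}\|\Psi\Delta x''\|^2\le4\beta^2$.

Suppose next that $y\in V_b$. Lemma 2(1) and the symmetry of $K_t$ give $x''=ce_y$ with $0\le c\le4\beta^2$.

Put $q_{b,y}=b^{-1}\sum_{i\in V_b}\Delta_{iy}^2$ for $y\in V_b$, and $q_{b,y}=0$ otherwise. In both cases, $r=\|X_{b,t}e_y\|$ satisfies $r\le C\beta+4\beta^2\sqrt{q_{b,y}}$ for an absolute constant $C$. Treating $r\le2C\beta$ and $r>2C\beta$ separately, we get
$$r^2\lesssim\eta_\beta(r)+\beta^4q_{b,y}. \tag{7}$$
Here $\sum_{b,y}q_{b,y}\lesssim Q$. Finally,
$$K_t=K_\tau\Big(\frac t\tau I+\Big(1-\frac t\tau\Big)K_t\Big),$$
and the second factor is doubly stochastic. So $\mathcal C_\beta(X_{b,t})\le2\mathcal C_\beta(X_{b,\tau})$ by Lemma 4(3). Summing (7) over $y,b,\theta$ proves the lemma. ∎

**Theorem 3.** *For all unweighted simple graphs $G,G'$ on $V$,*
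$$J(L_G,L_{G'})\asymp\|\Xi_0(G)-\Xi_0(G')\|^2+\sum_{b,\theta}\mathcal C_\beta(F_G-F_{G'}).$$

*Proof.* By Lemmas 3, 4(1) and 5, the right side is comparable to $Q+\sum_{b,\theta}\mathcal C_\beta(X_{b,\tau})$. This is $\lesssim J$ by Propositions 1 and 2. It is $\gtrsim J$ by Proposition 2 and Lemma 6. ∎

### 2.4. Random Projection-$s$

Two known devices turn Theorem 3 into an embedding: circles at dyadic scales, in the spirit of Assouad [14], and the random signs of Alon, Matias and Szegedy [15].

Choose $\sigma\in\{\pm1\}^n$ uniformly, and for each $(b,\theta)$ let $z=F_G^T\sigma$. Form $\Xi_\sigma(G)$ by appending to $\Xi_0(G)$ the coordinates
$$\sqrt{\beta\lambda}\,\cos(z_y/\lambda),\qquad\sqrt{\beta\lambda}\,\sin(z_y/\lambda)$$
for all $b,\theta,y$ and all powers of two $\lambda\in[\beta,2n_*]$. Let $\zeta$ be a vector of four-wise independent uniform signs, independent of $\sigma$. Using the same $(\sigma,\zeta)$ for every graph, define
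$$s(G)=\zeta^T\Xi_\sigma(G).$$

**Theorem 4.** *For all unweighted simple graphs $G,G'$ on $V$,*
$$\mathbb E\,(s(G)-s(G'))^2\asymp J,\qquad\mathbb E\,(s(G)-s(G'))^4\lesssim J^2 .$$
*In particular, $G\mapsto s(G)\in L^2$ embeds every $(\mathcal G_{n,m},\operatorname{JSdist})$ in a Euclidean space with distortion bounded by an absolute constant.*

*Proof.* The entries of $F_G$ lie in $[0,1]$, so $|z_y|\le n$. If the two graphs give values of $z_y$ at distance $r\le2n$, the associated coordinates have squared distance
$$\sum_\lambda4\beta\lambda\sin^2\frac r{2\lambda}\asymp\eta_\beta(r).$$
For the upper bound, sum $\min(4\beta\lambda,\beta r^2/\lambda)$ over $\lambda$. For the lower bound, keep only the least $\lambda\ge\max(r,\beta)$.

Here $r=|\sigma^Tv|$ with $v=(F_G-F_{G'})e_y$. For $v\ne0$, put $\xi=r/\|v\|$. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$, so $\Pr(\xi^2\ge\frac12)\ge\frac1{12}$ by the Paley–Zygmund inequality. Also
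$$\min(\xi,\xi^2)\,\eta_\beta(\|v\|)\le\eta_\beta(r)\le\max(\xi,\xi^2)\,\eta_\beta(\|v\|).$$
So both the mean and the $L^2$ norm of $\eta_\beta(r)$ are comparable to $\eta_\beta(\|v\|)$.

By Theorem 3 and Minkowski's inequality, $Y=\|\Xi_\sigma(G)-\Xi_\sigma(G')\|^2$ satisfies $\mathbb EY\asymp J$ and $\mathbb EY^2\lesssim J^2$. Given $\sigma$, the variable $s(G)-s(G')$ has second moment $Y$ and fourth moment at most $3Y^2$. ∎

Some distortion is unavoidable. The following is a counterpart, for graphs, of the matrix example in [11].

**Theorem 5.** *For $n\ge6$, every map of $\mathcal G_{n,3}$ into Hilbert space has distortion at least $\sqrt{8/3-\log_23}>1.04$.*

*Proof.* Take the six perfect matchings of $K_{3,3}$, indexed by permutations. Two of opposite parity differ on a $4$-cycle, where $M$ has eigenvalues $0,1,1,2$. Hence $J=2\ln2$. Two of equal parity form a $6$-cycle, where $M$ has eigenvalues $0,\frac12,\frac12,\frac32,\frac32,2$. Hence $J=8\ln2-3\ln3$.

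Let $u_1,u_2,u_3$ and $w_1,w_2,w_3$ be the images of the even and the odd matchings. Then
$$\sum_{i,j}\|u_i-w_j\|^2-\sum_{i<j}\big(\|u_i-u_j\|^2+\|w_i-w_j\|^2\big)=\Big\|\sum_iu_i-\sum_iw_i\Big\|^2\ge0 .$$
Distortion $C$ thus requires $9C^2\cdot2\ln2\ge6(8\ln2-3\ln3)$. ∎

## 3. Applications

Applied directly to all pairs among $N$ graphs, the approximations of [2, 3] process a separate averaged graph for every pair. Theorem 4 allows each graph to be processed once.

**Corollary 1.** *Given $N\ge2$ graphs in $\mathcal G_{n,m}$, one can compute $O(\log N)$ real numbers from each graph separately, using shared randomness and an expected $(n+m)\log^{O(1)}n\cdot\log N$ arithmetic operations per graph. With probability at least $1-1/N$, these numbers give every pairwise Jensen–Shannon distance within an absolute constant factor, in $O(\log N)$ operations per pair.*

*Proof.* Take $O(\log N)$ independent copies of $s$. By the two moment bounds of Theorem 4, a median of means estimates $\mathbb E(s(G)-s(G'))^2$ within a factor of two, with failure probability at most $N^{-3}$. Take a union bound over the pairs.

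Each vector $z=b^{-1/2}\widetilde K_G\Phi_GW_G\Psi_G\sigma$ requires one linear system with matrix $\widetilde L_G+\tau I$. There are $O(\log^2n)$ such systems per copy. Spielman and Teng [16] solve a positive definite, symmetric, diagonally dominant system with $m'$ nonzero entries, to relative error $\varepsilon$ in the energy norm, in expected time $m'\log^{O(1)}n\cdot\log(1/\varepsilon)$.

Our matrices have eigenvalues between $1/n_*$ and $O(n)$, and $s$ is $n^{O(1)}$-Lipschitz in the solutions. Distinct graphs have $J\gtrsim Q\ge1/n$. So $\varepsilon=n^{-O(1)}$ suffices, with estimates of $J$ below a small multiple of $1/n$ rounded to zero. Finally, $\Xi_\sigma(G)$ has $O(m+n\log^3n)$ nonzero coordinates, and each sign of $\zeta$ can be generated from a short seed in $\log^{O(1)}n$ time [15]. ∎

## 4. Final remarks

For unweighted simple graphs of equal size, the distortion of order $\sqrt n$ incurred by the quadratic approximations can be reduced to a constant. Polynomial features of bounded degree cannot achieve this. Three questions remain.

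1. Does a constant-distortion embedding exist for arbitrary edge weights, or for the density matrices of graphs with different numbers of edges? Our proof needs $|\delta_i|\le\delta_i^2$ and changes of unit size in the edges, so it covers neither case.
2. What is the best constant? The constant in Theorem 4 has not been optimized, and we make no claim that it is small enough for practical use.
3. Is the dependence on $p$ in Theorem 2(2) sharp when $p$ grows with $n$?
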